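# Updating hierarchical factorizations of strongly elliptic integral operators without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minden, Damle, Ho, and Ying showed that a skeletonization-based factorization of an integral operator with $N$ unknowns can be updated after $m$ local changes in $O(m\log^4N)$ operations, provided that skeleton sizes grow at most linearly with the level. Except on curves, that proviso is a conjecture. We construct a different hierarchical factorization whose ranks and error are bounded a priori in every dimension. It applies to Nyström-type discretizations that are strongly elliptic of order less than two and whose kernels are analytic off the diagonal. For weakly singular operators, an update at tolerance $\epsilon$ costs $O(m\,\mathrm{polylog}(1/\epsilon))$, independently of $N$, which is optimal at fixed tolerance. For strongly singular operators with mesh width at least $N^{-O(1)}$, it costs $m\log N(\log\log N)^{O(1)}$ at fixed tolerance. The bounds are worst-case operation counts in exact arithmetic, and an update returns the factorization that would have been computed from scratch.

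## 1. Introduction

Consider the integral equation

$$a(x)u(x)+b(x)\int_\Omega K(x,y)c(y)u(y)\,dy=f(x),\qquad x\in\Omega,$$

where $\Omega\subset[0,1)^d$ has intrinsic dimension $n$ and $K$ is, for instance, an elliptic Green's function or one of its derivatives. A Nyström discretization with $N$ degrees of freedom (DOFs) gives a dense system $Gu=f$. We scale rows and columns by square roots of the quadrature weights, so that the spectral norm corresponds to the $L^2$ operator norm. A fast direct solver replaces $G$ by a product $F$ of easily inverted factors with $\|F-G\|\le\epsilon$.

### 1.1. Problem statement

An *update of size $m$* inserts, deletes, or modifies $m$ DOFs. A modification may move a DOF, change its coefficients, and change its row and column of $G$. The kernel and the entries between unmodified DOFs stay fixed. We want to maintain $F$ through an arbitrarily long sequence of updates, at arbitrary locations, without loss of accuracy or speed.

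### 1.2. Background

Minden, Damle, Ho, and Ying [15] treated this problem for recursive skeletonization (`rskelf`) [14] and the hierarchical interpolative factorization (`hif`) [9]. They obtained the cost $O(m\log^4N)$ for curves and planar regions at fixed tolerance. Their theorems assume that a box at level $\ell$ of a tree of depth $L=O(\log N)$ has $O(L-\ell)$ skeleton DOFs. For `hif`, this is an unproved assertion about Schur complements. Ryan and Damle [17] extended the method to multiply connected domains, with the same bound under the same assumption. The complexity estimates for strongly admissible solvers [2, 16] also assume that fill-in is compressible.

Other updating methods use a low-rank correction to a fixed problem [19], or precomputed exterior factors for a fixed differential operator [13]. Polylogarithmic updates are known for multiplication by a Gaussian kernel matrix [11]. In the static setting, Faustmann, Melenk, and Praetorius [5] proved that inverses of single-layer matrices have $\mathcal H$-matrix approximations. Schäfer, Sullivan, and Owhadi [18] proved the accuracy of an incomplete Cholesky factorization of positive definite Green's matrices. We know of no earlier polylogarithmic bound for updating a factorization of a surface or volume integral operator that avoids a conjecture on ranks.

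### 1.3. Contribution

We replace the rank assumption by a Gårding-type inequality for $G$ itself. Under the hypotheses of Section 2 (a packing condition on the points, an analytic kernel, and strong ellipticity of order less than two), Theorem 4.2 gives the following update costs in every dimension:

| Operator | Cost of an update of size $m$ |
|---|---|
| weakly singular | $O\big(m\log^{3(n+d)+1}(1/\epsilon)\big)$ |
| strongly singular, mesh width $\ge N^{-O(1)}$ | $O\big(m\log N\,\log^{3(n+d)}(\epsilon^{-1}\log N)\big)$ |

At fixed tolerance, the first bound is $O(m)$ and the second is $m\log^{1+o(1)}N$. The constants are polynomial in the constants of the hypotheses, and no bound on the condition number is needed. The ellipticity hypothesis holds for every weakly singular second-kind equation, which includes both equations tested in [15]. Section 5 also verifies it for stable first-kind and hypersingular discretizations.

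The factorization is new, and we do not prove the rank conjecture for `hif`. Our power of $\log(1/\epsilon)$ is higher than the one expected for `hif`. For weakly singular operators, a degenerate-kernel approximation already removes the dependence on $N$ at a cost polynomial in $1/\epsilon$, so the point of the first bound is its polylogarithmic dependence on $\epsilon$.

Several ingredients are borrowed:

- multilevel kernel splitting (see [12]) and positive definite tapering [7];
- conjugation by exponential weights [4];
- Chebyshev interpolation of kernels [6];
- products of low-rank perturbations of the identity [1];
- colored incomplete factorization justified by exponential decay [18];
- the marking argument of [15].

The main new step is Lemma 2.5. It truncates a strongly elliptic matrix to short range, leaving its near field unchanged, so that the inverse decays exponentially at a rate independent of the condition number.

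## 2. Preliminaries

Fix $d\ge1$, $0<n\le d$, $0\le\gamma\le n$, and $0\le\sigma<2$. Until Section 5, the constants in $O(\cdot)$ depend only on these four numbers. The hypotheses involve one further parameter $\kappa\ge2$, and $C$ denotes a positive quantity of size at most $\kappa^{O(1)}$. Let $0<\epsilon\le1/2$.

We count exact arithmetic operations. Evaluating an elementary function, the kernel, or an entry of $G$ has unit cost. We write $A(\mathcal I,\mathcal I')$ for a submatrix and $\operatorname{Re}A=(A+A^*)/2$.

### 2.1. The discretization

DOF $i$ has a position $x_i\in[0,1)^d$ and a local mesh width $h_i\in[h,1]$. The lower bound $h\le1/2$ is fixed throughout the sequence of updates.

**Assumption 2.1 (geometry).** The open balls of radius $h_i$ about the $x_i$ are disjoint. Whenever disjoint balls of radii $t_1,t_2,\ldots\le t$ are centered at DOFs lying in one ball of radius $t$, we have $\sum_a t_a^n\le\kappa t^n$.

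The second condition holds by volume comparison for $n=d$, and for points on a fixed Lipschitz curve or surface. Graded meshes are allowed. We use two consequences. For every $x$,

$$\sum_{|x_i-x|\le t,\ h_i\le t}h_i^n\le\kappa t^n. \tag{2.1}$$

Also, a dyadic cube of side $t$ contains at most $C(t/t')^n$ nonempty dyadic cubes of side $t'$. To see this, separate those cubes into $2^d$ parity classes and choose one DOF in each cube.

**Assumption 2.2 (kernel).** For $x,y\in[0,1]^d$ with $|x-y|\ge h$ and every multi-index $\alpha$,

$$\|\partial_{x,y}^\alpha K(x,y)\|\le\kappa^{1+|\alpha|}\alpha!\,|x-y|^{-n-|\alpha|}.$$

There are coefficients $b_i,c_i$ of norm at most $\kappa h_i^{n/2}$ such that

$$G(i,i')=b_iK(x_i,x_{i'})c_{i'}\qquad\text{if }|x_i-x_{i'}|>\kappa\min(h_i,h_{i'}).$$

Moreover, $\|G(i,i)\|\le\kappa$, and for $i\ne i'$,

$$\|G(i,i')\|\le\kappa(h_ih_{i'})^{n/2}|x_i-x_{i'}|^{\gamma-n}.$$

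We call $G$ *weakly singular* if $\gamma>0$. The quantities $G(i,i')$, $K$, $b_i$, and $c_i$ may be matrices of conforming sizes at most $\kappa$, with $K$ square. This accommodates normal derivatives and systems. Local quadrature corrections are allowed, and the coefficients need no regularity.

The Schur test with weights $h_i^{n/2}$, together with (2.1), gives the following bound:

$$\text{any matrix with entries bounded by }\|G(i,i')\|\text{ and supported on }t/2<|x_i-x_{i'}|\le t\text{ has norm at most }Ct^\gamma. \tag{2.2}$$

### 2.2. Tapering and strong ellipticity

For a function $\psi$ on $\mathbb R^d$, define the tapered matrix

$$A[\psi,t](i,i')=\psi\big((x_i-x_{i'})/t\big)A(i,i').$$

Let $X_\lambda=\operatorname{diag}(e^{\lambda\cdot x_i})$ for $\lambda\in\mathbb C^d$. With the convention $\psi(x)=\int\hat\psi(\zeta)e^{\mathrm i\zeta\cdot x}d\zeta$,

$$A[\psi,t]=\int\hat\psi(\zeta)\,X_{\mathrm i\zeta/t}\,A\,X_{\mathrm i\zeta/t}^*\,d\zeta. \tag{2.3}$$

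Our reference taper is the Matérn function $\omega(x)=(1+|x|)e^{-|x|}$. Its transform is the probability density proportional to $(1+|\zeta|^2)^{-(d+3)/2}$. Write $A[t]=A[\omega,t]$. By (2.3), the map $A\mapsto A[t]$ preserves positive semidefiniteness and fixes $I$.

**Assumption 2.3 (strong ellipticity of order less than two).** There is a matrix $H\succeq0$ such that, with $|u|_H^2=u^*Hu$ and $|u|_t^2=u^*H[t]u$, the following hold for all $u,v$ and $0<t'\le t\le1/\kappa$:

- (a) $|v^*Gu|\le\kappa|u|_H|v|_H$;
- (b) $\operatorname{Re}u^*G[t]u\ge|u|_t^2$;
- (c) $|u|_{t'}^2\le\kappa(t/t')^\sigma|u|_t^2$.

Condition (b) requires coercivity only at short range, so $G$ may be indefinite. Condition (c) limits the energy that localization can add, and $\sigma$ bounds the order of the operator. The algorithm never uses $H$.

Adding $(\epsilon/2)I$ to both $G$ and $H$ preserves the assumptions, after increasing $\kappa$ by one. We make this replacement and rename $\epsilon/2$ as $\epsilon$. Thus we may assume

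$$H\succeq\epsilon I,\qquad\text{and hence}\qquad |u|_t^2\ge\epsilon\|u\|^2. \tag{2.4}$$

**Lemma 2.4.** For all $t>0$ and $\xi\in\mathbb R^d$:

1. If $|\hat\psi|\le\eta\hat\omega$, then $|v^*G[\psi,t]u|\le\kappa\eta|u|_t|v|_t$.
2. $\frac18|u|_t^2\le|u|_{2t}^2\le2^d|u|_t^2$.
3. $|X_{\mathrm i\xi}u|_t\le(1+t|\xi|)^{(d+3)/2}|u|_t$.

*Proof.* Put $w_t(\xi)=t^d\hat\omega(t\xi)$, so that $|u|_t^2=\int w_t(\xi)|X_{\mathrm i\xi}^*u|_H^2\,d\xi$. The first claim follows from (2.3), condition (a), and Cauchy–Schwarz. The other two follow from the pointwise inequalities $w_t/8\le w_{2t}\le2^dw_t$ and $w_t(\xi'+\xi)\le(1+t|\xi|)^{d+3}w_t(\xi')$. ∎

### 2.3. A taper that is flat at the origin

The taper $\omega$ changes entries arbitrarily close to the diagonal, so $G[2t]-G[t]$ still has a singular kernel. We need a taper that equals one near the origin.

Let $\tau\ge1$ be an integer, to be chosen in Theorem 3.4. Following [10, §1.4], convolve the indicator of $[-\frac12,\frac12]$ with

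- $d+5$ centered uniform densities of width $1/(2d+10)$, and
- $\tau+1$ centered uniform densities of width $1/(2\tau+2)$.

Let $\theta$ be the $d$-fold tensor product of the result, and let $\beta(x)=\sum_{z\in\{-1,0,1\}^d}\theta(x-z)$.

The integer translates of $\theta\ge0$ sum to one, and $\theta$ vanishes outside $(-1,1)^d$. The function $\beta$ equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. Placing derivatives on separate densities shows that, for both functions, derivatives of order at most $d+4$ are $O(1)$ uniformly in $\tau$. Likewise, derivatives of order $a\le\tau$ are $O((4\tau+4)^a)$. These fixed splines can be evaluated in $O(\tau)$ operations from precomputed tables.

For $0<\rho\le1\le R$, set

$$\chi(x)=\omega(x)\beta(x/R)+(1-\omega(x))\beta(x/\rho).$$

Then $0\le\chi\le1$, $\chi(x)=1$ for $|x|\le\rho$, and $\chi(x)=0$ for $|x|_\infty\ge2R$.

**Lemma 2.5.** There are $\rho,R,\nu$, independent of $\tau$, with $\rho^{-1},R,\nu^{-1}\le C$ and $\nu\le\min(1/R,1/\kappa)$, for which the following holds. If $t\le1/\kappa$ and $\lambda\in\mathbb R^d$ satisfies $|\lambda|\le\nu/t$, then $A=X_\lambda G[\chi,t]X_{-\lambda}$ obeys

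$$\operatorname{Re}u^*Au\ge\tfrac12|u|_t^2,\qquad |v^*Au|\le(\kappa+1)|u|_t|v|_t.$$

*Proof.* Put $\lambda'=t\lambda$ and assume $\nu\le1/4$. We have

$$A-G[t]=G[\psi',t]+G[\psi'',t]+G[\psi''',\rho t],$$

where

$$\psi'=\omega(x)(e^{\lambda'\cdot x}-1),\qquad \psi''=\omega(x)e^{\lambda'\cdot x}(\beta(x/R)-1),\qquad \psi'''=(1-\omega(\rho x))\beta(x)e^{\rho\lambda'\cdot x}.$$

The transform of $\psi'$ is $\hat\omega(\zeta+\mathrm i\lambda')-\hat\omega(\zeta)$. By the formula for $\hat\omega$, this is $O(\nu)\hat\omega(\zeta)$.

The function $\psi''$ vanishes for $|x|\le R$, and its derivatives through order $d+4$ have $L^1$ norm $O(e^{-R/2})$. Its transform is therefore $O(e^{-R/2})\hat\omega$.

Next, $1-(1+s)e^{-s}=s^2/2-s^3/3+\cdots$. Separating even and odd powers gives

$$\psi'''=\rho^2(f_1+|x|^3f_2),$$

where $f_1,f_2$ are supported in $[-2,2]^d$ and have $O(1)$ derivatives through order $d+4$. Both $f_1$ and $|x|^3f_2$ have transforms $O(\hat\omega)$. For the latter, when $|\zeta|\ge1$, split the function with a smooth cutoff at radius $1/|\zeta|$. The inner piece has $L^1$ norm $O(|\zeta|^{-d-3})$. The derivatives of order $d+4$ of the outer piece have $L^1$ norm $O(|\zeta|)$, so integration by parts gives the same bound.

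Lemma 2.4 and condition (c) now yield

$$|v^*(A-G[t])u|\le O(\kappa)\big(\nu+e^{-R/2}+\kappa\rho^{2-\sigma}\big)|u|_t|v|_t.$$

Since $\sigma<2$, parameters of the stated sizes make the coefficient at most $1/2$. The conclusions follow from condition (b) and from Lemma 2.4 with $\psi=\omega$. ∎

### 2.4. Weighted norms

For a matrix whose row and column indices have positions in $\mathbb R^d$, define

$$\|Z\|_\mu=\sup_{\lambda\in\mathbb R^d,\ |\lambda|\le\mu}\|X_\lambda ZX_{-\lambda}\|.$$

This norm is submultiplicative and nondecreasing in $\mu$, and $\|Z\|_0=\|Z\|$.

Partition space into cells of side $t$, where $\mu t\le1$. For $z\in\mathbb Z^d$, let $N_z(Z)$ be the largest norm of a block of $Z$ whose row and column cells differ by the shift $tz$. Then

$$\|Z\|_\mu\le O(1)\sum_ze^{\mu t|z|}N_z(Z),\qquad N_z(Z)\le O(1)\,e^{-\mu t|z|}\|Z\|_\mu. \tag{2.5}$$

For the first inequality, split $Z$ into its block diagonals. For the second, take $\lambda=\mu z/|z|$.

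## 3. Factorization algorithm

We build $G$ from its diagonal by adding interactions of increasing range. Each addition is absorbed into one factor.

### 3.1. Splitting into rounds

Let $S=O(\kappa)$ be the integer fixed in Lemma 3.1, and put $q=6^dS$. Let $r$ be the least power of two with $r\ge16q\tau/\nu$. In particular, $r\le C\tau$ and $r\ge\max(\kappa,4\sqrt d\,R)$.

At level $\ell$, a *box* is a dyadic cube of side $2^{-\ell}$, and a *cell* is a dyadic cube of side $t_\ell=2^{-\ell}/r$. Two boxes are *adjacent* if their closures meet. The finest level is

$$L=\begin{cases}\lceil\log_2(1/h)\rceil,&\gamma=0,\\ \lceil\gamma^{-1}\log_2(C/\epsilon)\rceil,&\gamma>0.\end{cases} \tag{3.1}$$

Let $D$ be the block diagonal of $G$. Put $G_0=G[\chi,t_L]$ and $\mu_0=\nu/(2t_L)$. The matrix $G_0$ couples only DOFs at distance at most $2\sqrt d\,Rt_L<2^{-L}$. If $\gamma=0$, it follows that $G_0=D$. If $\gamma>0$, sum (2.2) over dyadic distances, noting that the exponential weights contribute only a factor $O(1)$. For a suitable $C$ in (3.1), independent of $\tau$, both cases give

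$$\|G_0-D\|_{\mu_0}\le\epsilon/128. \tag{3.2}$$

At each level $\ell=L,\ldots,1$, we make $S$ sweeps through the $6^d$ classes $\mathcal C$ of $\mathbb Z^d$ modulo $6$. Each visit to a class is a *round*, with multiplier

$$\psi_j(x,y)=\frac1S\sum_{z\in\mathcal C}\theta(2^\ell x-z)\left[\chi\Big(\frac{x-y}{2t_\ell}\Big)-\chi\Big(\frac{x-y}{t_\ell}\Big)\right].$$

Number these rounds $j=1,\ldots,qL$. A final round $Q=qL+1$, at level $0$, has multiplier $\psi_Q=1-\chi((x-y)/t_0)$. Write $\ell(j)$ for the level of round $j$, and define

$$A_j(i,i')=\psi_j(x_i,x_{i'})G(i,i'),\qquad G_j=G_0+A_1+\cdots+A_j.$$

The sum telescopes to $G_Q=G$.

Each $\psi_j$ vanishes for $|x-y|\le\rho t_{\ell(j)}$. For $j<Q$, it also vanishes for $|x-y|_\infty\ge4Rt_{\ell(j)}$. The *tiles* of such a round are the disjoint cubes $2^{-\ell}(z+[-3,3)^d)$ with $z\in\mathcal C$. If $\psi_j(x,y)\ne0$, then $x$ and $y$ both lie in the *core* $2^{-\ell}(z+[-2,2)^d)$ of a single tile. In round $Q$, the root box is the only tile and the only core.

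Set $\mu_j=2^{-j/q}\mu_0$ for $j<Q$, and $\mu_Q=0$. With $t=t_{\ell(j)}$, we have

$$\mu_{j-1}t\le\nu/2\quad(1\le j\le Q),\qquad(\mu_{j-1}-\mu_j)t\ge\nu/(8q)\quad(1\le j<Q). \tag{3.3}$$

**Lemma 3.1.** For a suitable $S=O(\kappa)$ independent of $\tau$, we have $\|G_j^{-1}\|_{\mu_j}\le32/\epsilon$ for $0\le j<Q$.

*Proof.* For $j=0$, apply Lemma 2.5 and (2.4). Otherwise put $t=t_{\ell(j)}$ and $\Delta=G[\chi,2t]-G[\chi,t]$. Then

$$G_j=(1-s)G[\chi,t]+sG[\chi,2t]+S^{-1}\Theta\Delta$$

for some $s\in[0,1]$. Here $\Theta=\operatorname{diag}(\vartheta(2^{\ell(j)}x_i))$, and $\vartheta$ is a $6$-periodic sum of distinct translates of $\theta$.

The derivatives of $\vartheta$ through order $d+4$ are $O(1)$. By Parseval and Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_z|\hat\vartheta_z|(1+|z|)^{(d+3)/2}=O(1)$. Part 3 of Lemma 2.4 therefore gives $|\Theta u|_t=O(|u|_t)$.

Let $|\lambda|\le\mu_j\le\nu/(2t)$. Lemma 2.5 applies at both $t$ and $2t$, and $\Theta$ commutes with $X_\lambda$. Using part 2 of Lemma 2.4, we obtain

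$$\operatorname{Re}u^*X_\lambda G_jX_{-\lambda}u\ge\Big(\frac1{16}-\frac{O(\kappa)}S\Big)|u|_t^2\ge\frac\epsilon{32}\|u\|^2$$

for a suitable $S$. ∎

### 3.2. Skeletons

Consider a round with cell side $t$. A DOF is *inactive* if $\kappa h_i\le\rho t$, and *active* otherwise. An inactive DOF remains inactive at all coarser levels.

Each cell containing an inactive DOF receives a tensor grid of $p^d$ Chebyshev nodes of the first kind, with $p\le C\tau$ fixed below. For a node $\alpha$, let $x_\alpha$ be its position and put $b_\alpha=c_\alpha=t^{n/2}I$, where $I$ has the size of $K$.

The *skeleton* consists of these nodes and the active DOFs. A cell has at most $C$ active DOFs, by their separation, and a box has at most $Cr^n$ nonempty cells. Thus a box has at most

$$k=C\tau^{n+d} \tag{3.4}$$

scalar skeleton coordinates. This bound holds by construction. It remains to prove that such skeletons suffice.

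A vector $v$ on the skeleton determines a polynomial $P_e$ on each cell $e$ that has nodes. This polynomial has degree less than $p$ in each variable and satisfies $b_\alpha P_e(x_\alpha)=v(\alpha)$ at the nodes. Define

$$(U_jv)(i)=\begin{cases}v(i),&i\text{ active},\\ b_iP_e(x_i),&i\text{ inactive and }x_i\in e.\end{cases}$$

Define $V_j^T$ in the same way, with $c_i^T$ in place of $b_i$.

Restricting polynomials to subcells gives exact nesting relations

$$U_{j+1}=U_jT_{j+1},\qquad V_{j+1}=T'_{j+1}V_j.$$

Explicitly, $T_{j+1}$ copies the values at DOFs that remain active. It assigns $b_\alpha P_e(x_\alpha)$ to every other skeleton point $\alpha$ of round $j$, where $e$ is the cell of round $j+1$ containing $x_\alpha$. The matrix $T'_{j+1}$ is the transposed analogue. Both are identities within a level.

Finally, define $K_j$ on the skeleton. Between two active DOFs it equals $A_j$. Between any other pair it is

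$$K_j(\alpha,\alpha')=b_\alpha\,(\psi_jK)(x_\alpha,x_{\alpha'})\,c_{\alpha'}.$$

For a matrix $Z$ with columns indexed by the skeleton of round $j$, let $\operatorname{near}(Z)$ be obtained by deleting all blocks between nonadjacent boxes of that round.

**Lemma 3.2.** There are $p\le C\tau$ and $\Lambda=(\kappa\tau L/\epsilon)^{O(1)}$, with $\Lambda\ge\max(Q,\|D\|,64/\epsilon)$, such that for every round $j$:

1. $\|U_j\|_{\mu_{j-1}}$, $\|V_j\|_{\mu_{j-1}}$, $\|K_j\|_{\mu_j}$, and $\|T_{j'}\cdots T_j\|_{\mu_{j-1}}$ for $2\le j'\le j$ are all at most $\Lambda$.
2. $\|A_j-U_jK_jV_j\|_{\mu_j}\le\Lambda e^{-\tau}$.
3. $\|Z-\operatorname{near}(Z)\|_{\mu_j}\le\Lambda e^{-\tau}\|Z\|_{\mu_{j-1}}$ for every $Z$.

*Proof.* Put $t=t_{\ell(j)}$. The Lebesgue constant of $p$ Chebyshev nodes is at most $p$, so $\sup_e\|P_e\|\le p^dt^{-n/2}\|v|_e\|$.

*Part 1.* A product $T_{j'}\cdots T_j$ evaluates the same polynomials $P_e$ on a finer skeleton. By (2.1) and the count of nonempty cubes, the sum of $\|b_\alpha\|^2$ over the evaluation points in $e$ is at most $Cp^dt^n$. Hence this product has norm at most $Cp^{2d}$, however many factors it contains. The same argument applies to $U_j$ and $V_j$. All these matrices are block diagonal over the cells of round $j$, so (2.5) and (3.3) give the weighted bounds.

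The matrices $K_j$, $A_j$, and $U_jK_jV_j$ couple only cells at distance $O(Rt)$ if $j<Q$, and $O(rt)$ if $j=Q$. On these ranges, the weights in (2.5) for $\mu=\mu_j$ are $O(1)$. Any DOF appearing in a nonzero entry is either inactive or within $Crt$ of another DOF. It therefore has $h_i\le Crt$.

Since $\psi_j$ vanishes within distance $\rho t$, Assumption 2.2 bounds each entry of $K_j$ by $Cr^n$. A cell has at most $Cp^d$ skeleton coordinates, so (2.5) bounds $\|K_j\|_{\mu_j}$ as required.

*Part 2.* The error vanishes between active DOFs. If $i$ or $i'$ is inactive, Assumption 2.2 gives

$$A_j(i,i')=b_i(\psi_jK)(x_i,x_{i'})c_{i'},$$

because $\psi_j$ vanishes wherever a quadrature correction could occur. In this case $\rho t\ge h$, so the kernel estimates apply on the support of $\psi_j$. The corresponding entry of $U_jK_jV_j$ is obtained by interpolating $\psi_jK$ in the variables of the inactive DOFs.

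The function $\omega$ is analytic away from the origin, and $\chi$ is constant for $|x|\le\rho$. Cauchy's estimates, the bounds on $\theta$ and $\beta$, and Leibniz's rule therefore bound each coordinate derivative of $\psi_jK$ of order $\tau$ by $Ct^{-n}(C\tau/t)^\tau$.

Jackson's theorem [3, Chapter 4] states that a $C^\tau$ function $f$ on $[-1,1]$ is within $(\pi/p)^\tau\|f^{(\tau)}\|_\infty$ of a polynomial of degree less than $p$, provided $p\ge2\tau$. Apply it in each of at most $2d$ variables. For a suitable $p\le C\tau$, the interpolation error is at most $Cp^{2d}t^{-n}e^{-\tau}$.

By (2.1), the relevant DOFs in a cell satisfy $\sum h_i^n\le C(rt)^n$. Each cell block of the error thus has Frobenius norm at most $Cr^np^{2d}e^{-\tau}$. Now apply (2.5).

*Part 3.* Nothing is deleted for $j=Q$. For $j<Q$, a deleted block joins cells with shift $|z|\ge r$. By (2.5) and (3.3), the deleted part has weighted norm at most

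$$O(1)\|Z\|_{\mu_{j-1}}\sum_{|z|\ge r}e^{-\nu|z|/(8q)}\le Ce^{-\nu r/(16q)}\|Z\|_{\mu_{j-1}}\le Ce^{-\tau}\|Z\|_{\mu_{j-1}}.\qquad∎$$

### 3.3. The factorization

**Algorithm 3.3.** Set $Y_1=D^{-1}U_1$, and write $\Sigma_j=V_jY_j$. For $j=1,\ldots,Q-1$, set

$$M_j=(I+K_j\Sigma_j)^{-1},\qquad \hat Y_{j+1}=Y_jM_jT_{j+1},\qquad Y_{j+1}=\operatorname{near}(\hat Y_{j+1}).$$

The factorization is

$$F=D\,(I+Y_1K_1V_1)(I+Y_2K_2V_2)\cdots(I+Y_QK_QV_Q). \tag{3.5}$$

The matrices $Y_j$ and $\Sigma_j$ couple only adjacent boxes, while $K_j$ is supported within the cores. Consequently, both $I+Y_jK_jV_j$ and $I+K_j\Sigma_j$ are block diagonal over the tiles. The blocks of the latter have size $O(k)$. Moreover,

$$(I+Y_jK_jV_j)^{-1}=I-Y_jM_jK_jV_j,\qquad \det F=\det D\prod_{j=1}^Q\det(I+K_j\Sigma_j). \tag{3.6}$$

Here $M_Q=(I+K_Q\Sigma_Q)^{-1}$ is needed only for solving, and it exists exactly when $F$ is invertible.

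**Theorem 3.4 (accuracy).** Under Assumptions 2.1–2.3, there is a choice $\tau=O(\log(\kappa L/\epsilon))$ for which every inverse in Algorithm 3.3 exists and $\|F-G\|\le\epsilon$.

*Proof.* Since $\Lambda=(\kappa\tau L/\epsilon)^{O(1)}$, we can choose $\tau$ of the stated size with $e^\tau\ge14\Lambda^{14}$. Put $\delta=6\Lambda^8e^{-\tau}$. Lemma 3.1 and (3.2) show that $D$ is invertible.

Let $F_j$ be the product (3.5) stopped after round $j$, with $F_0=D$. Define

$$\tilde U_j=F_{j-1}Y_j,\qquad E_j=\hat Y_j-Y_j,\qquad E_1=0.$$

Then $\tilde U_1=U_1$ and

$$F_j=D+\sum_{a\le j}\tilde U_aK_aV_a. \tag{3.7}$$

Whenever $M_j$ exists, the identity $F_jY_j=\tilde U_j(I+K_j\Sigma_j)$ gives

$$F_j\hat Y_{j+1}=\tilde U_jT_{j+1},\qquad \tilde U_{j+1}=\tilde U_jT_{j+1}-F_jE_{j+1}. \tag{3.8}$$

Comparison with $U_{j+1}=U_jT_{j+1}$ yields

$$\tilde U_j-U_j=-\sum_{a\le j}F_{a-1}E_aT_{a+1}\cdots T_j. \tag{3.9}$$

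We prove by induction that $Y_j$ is defined and $\|F_{j-1}E_j\|_{\mu_j}\le\delta$. This is clear for $j=1$. Suppose it holds through round $j$.

The rates $\mu_a$ decrease. Hence (3.9) and Lemma 3.2 give, for $a\le j$,

$$\|\tilde U_a-U_a\|_{\mu_a}\le\Lambda^2\delta,\qquad\|\tilde U_a\|_{\mu_a}\le2\Lambda.$$

By (3.7), $\|F_j\|_{\mu_j}\le3\Lambda^4$. By (3.7), (3.2), and part 2 of Lemma 3.2,

$$\|F_j-G_j\|_{\mu_j}\le\frac\epsilon{128}+\Lambda^5\delta+\Lambda^2e^{-\tau}\le\frac\epsilon{128}+\frac1{2\Lambda}\le\frac\epsilon{64}. \tag{3.10}$$

If $j<Q$, Lemma 3.1 and a Neumann series show that $F_j$ is invertible, with $\|F_j^{-1}\|_{\mu_j}\le64/\epsilon\le\Lambda$. Its last factor is then invertible, so $M_j$ exists. From (3.8),

$$\|\hat Y_{j+1}\|_{\mu_j}=\|F_j^{-1}\tilde U_jT_{j+1}\|_{\mu_j}\le2\Lambda^3.$$

Part 3 of Lemma 3.2 gives $\|E_{j+1}\|_{\mu_{j+1}}\le2\Lambda^4e^{-\tau}$. Thus $\|F_jE_{j+1}\|_{\mu_{j+1}}\le\delta$, which completes the induction. The error bound is (3.10) with $j=Q$. ∎

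The bound on $E_{j+1}$ uses the decay of $F_j^{-1}$, which already incorporates all earlier truncations. This is why the errors add across levels and do not multiply.

### 3.4. Nested representation

We never form $Y_j$ for $j>1$. For a box $B$ of round $j$, let

- $\mathcal I_B$ be its DOFs,
- $\mathcal S_B$ be its skeleton coordinates,
- $\mathcal N_B$ be the skeleton coordinates of all boxes adjacent to it, including $B$, and
- $B^+$ be the box containing it in round $j+1$.

Define the $O(k)\times O(k)$ matrix $W_{j,B}=(M_jT_{j+1})(\mathcal N_B,\mathcal N_{B^+})$. Algorithm 3.3 gives

$$Y_{j+1}(\mathcal I_B,\mathcal N_{B^+})=Y_j(\mathcal I_B,\mathcal N_B)W_{j,B}.$$

Since $V_j$ is block diagonal over boxes, each box $B'$ of round $j+1$ satisfies

$$\Sigma_{j+1}(\mathcal S_{B'},\mathcal N_{B'})=\sum_{B:\,B^+=B'}T'_{j+1}(\mathcal S_{B'},\mathcal S_B)\,\Sigma_j(\mathcal S_B,\mathcal N_B)\,W_{j,B}. \tag{3.11}$$

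The *record* of a nonempty box $B$ in round $j$ consists of $W_{j,B}$, its rows of $K_j,\Sigma_j,M_j,T_{j+1}$, and its columns of $T'_{j+1}$. It has size $O(k^2)$. We store these records, the tile determinants in (3.6), and $D,U_1,V_1$.

**Solving.** Apply the inverse factors in (3.6) in order. This gives

$$F^{-1}f=D^{-1}f-\sum_jY_jv_j,$$

where the $v_j$ come from the upward pass

$$y_1=V_1D^{-1}f,\qquad v_j=M_jK_jy_j,\qquad y_{j+1}=T'_{j+1}(y_j-\Sigma_jv_j). \tag{3.12}$$

The sum is evaluated by the downward pass

$$g_{j,B}=v_j(\mathcal N_B)+W_{j,B}\,g_{j+1,B^+}, \tag{3.13}$$

with the last term omitted for $j=Q$. Indeed, by induction, the restriction of $\sum_{a\ge j}Y_av_a$ to $\mathcal I_B$ equals $Y_j(\mathcal I_B,\mathcal N_B)g_{j,B}$.

**Multiplying.** To compute $Fu$, first obtain all the vectors $V_ju$ by nesting. Then, for $j=Q,\ldots,1$, alternate (3.13) with

$$v_j=K_j\Big(V_ju+V_j\sum_{a>j}Y_av_a\Big).$$

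On $\mathcal S_B$, the second term in parentheses equals $\Sigma_j(\mathcal S_B,\mathcal N_B)W_{j,B}\,g_{j+1,B^+}$. The result is $Fu=D(u+\sum_jY_jv_j)$.

Both procedures cost $O(k^2)$ per record and per DOF.

## 4. Updating algorithm

The parameters $L,\tau,r,p$ depend only on $\epsilon$, $h$, and the constants in the assumptions. They therefore stay fixed during updates.

### 4.1. Propagation rules

Let $\mathcal P$ be the set of old and new positions of the changed DOFs, so that $|\mathcal P|\le2m$. The skeleton can change only in cells meeting $\mathcal P$.

By (3.11) and the tile structure of $M_j$, there is a constant $\varrho=O(1)$ with the following property. The record of $B$ in round $j$ is determined by data within distance $\varrho2^{-\ell(j)}$ of $B$. These data are the records of round $j-1$, the skeletons of rounds $j$ and $j+1$, and the entries between active DOFs. In round $1$, the diagonal entries and coefficients of the DOFs replace the preceding records. We take $\varrho$ large enough that every box involved lies entirely within this distance of $B$.

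Following the approach of [15], we *mark* $B$ in round $j$ if

$$\operatorname{dist}(B,\mathcal P)\le\varrho\sum_{a\le j}2^{-\ell(a)}.$$

**Lemma 4.1.** Records of unmarked boxes do not change. Each round has at most $Cm$ marked boxes.

*Proof.* An unmarked box depends only on unchanged skeleton data and on boxes that were unmarked in the preceding round. The first claim follows by induction. There are at most $q$ rounds per level, so $\sum_{a\le j}2^{-\ell(a)}\le2q\,2^{-\ell(j)}$. Each point of $\mathcal P$ therefore marks $O(q^d)\le C$ boxes. ∎

### 4.2. Updating the factorization

We keep a tree of the nonempty boxes. Each box lists its nonempty cells. Each cell lists its active DOFs and counts its inactive DOFs. An update has three steps.

1. For each changed DOF, revise the tree, lists, and counters along its old and new paths. Revise its entries in $D,U_1,V_1$.
2. Revise the sum
$$\Sigma_1=\sum_iV_1(:,i)\,G(i,i)^{-1}U_1(i,:)$$
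by subtracting the old terms of the changed DOFs and adding their new terms.
3. For $j=1,\ldots,Q$, recompute the marked records and the determinants of the tiles that meet marked boxes.

Each term in step 2 is confined to one cell. This step never visits the other DOFs of that cell, however numerous they are.

To maintain $\det F$, divide out the old factors in (3.6) and multiply in the new ones. All these factors are nonzero by Theorem 3.4, except possibly the one from round $Q$, which we keep separately.

### 4.3. Complexity of updating

**Theorem 4.2 (complexity of updating).** Consider a sequence of matrices related by updates. Suppose each satisfies Assumptions 2.1–2.3 with the same kernel and parameters. Let $L$ be given by (3.1), and let $k=C\log^{n+d}(L/\epsilon)$. There is a deterministic algorithm that maintains a factorization $F$ with $\|F-G\|\le\epsilon$, together with $\det F$, at the following costs.

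1. An update of size $m$ takes at most $CmLk^3$ operations. It produces the same $F$ as construction from scratch.
2. Construction takes at most $CNLk^3$ operations.
3. Storage, multiplication by $F$, and solution with $F$ when it is invertible each cost at most $C(N+N_{\rm box})k^2$. Here $N_{\rm box}\le N(L+1)$ is the number of nonempty boxes. If $\gamma=0$ and $h^{-n}\le CN$, then $N_{\rm box}\le CN$.

In particular, an update costs at most

$$Cm\log^{3(n+d)+1}(1/\epsilon)\qquad\text{if }\gamma>0,$$

and at most

$$Cm\log(1/h)\,\log^{3(n+d)}\!\big(\epsilon^{-1}\log_2(1/h)\big)\qquad\text{if }\gamma=0.$$

*Proof.* Theorem 3.4 gives the accuracy. With (3.4), it also gives the stated value of $k$, since factors of $\log\kappa$ are absorbed into $C$.

Steps 1 and 2 cost at most $CLk^2$ per changed DOF. The marked boxes and their neighbors are found by descending from the root. If a box lies within a given number of box widths of a point, so does its parent, and the search therefore costs $Cm$ per round.

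Recomputing a record requires forming $O(k^2)$ entries at cost $O(k)$ each, and performing $O(1)$ dense operations on matrices of size $O(k)$. Its cost is $O(k^3)$. Lemma 4.1 and $Q\le CL$ give the update bound. The same lemma shows that all records agree with those obtained from scratch.

Construction is an update of the empty problem. Part 3 follows from Section 3.4, since each box has at most $q$ records. Its last assertion holds because level $\ell$ has at most $C2^{n\ell}$ nonempty boxes. ∎

At fixed $\epsilon$ and $\kappa$, the weakly singular bound is optimal, since an algorithm must read $m$ changed diagonal entries.

### 4.4. Updating a solution

The same method gives access to the solution without a full solve.

**Corollary 4.3.** In Theorem 4.2, suppose that $\epsilon\|G^{-1}\|\le1/2$ throughout, and allow updates to change entries of $f$ as well. The update bound is unchanged. Any requested entry of $\tilde u=F^{-1}f$ can be computed in $CLk^2$ operations, and

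$$\|\tilde u-G^{-1}f\|\le2\epsilon\|G^{-1}\|\,\|G^{-1}f\|.$$

*Proof.* Store the vectors in (3.12) with the records, and maintain $y_1$ as a running sum. Their dependencies are local, so Lemma 4.1 still applies after enlarging $\varrho$. To find $\tilde u(i)$, evaluate (3.13) only for the boxes containing $x_i$. The error bound follows from $\|F^{-1}\|\le2\|G^{-1}\|$. ∎

**Remark 4.4.** Some hypothesis beyond Assumptions 2.1 and 2.2 is necessary here, unless the online matrix–vector conjecture [8] is false. The reduction is a grid embedding in the manner of [20].

Given a $J\times J$ zero-one matrix $A$, place on a square grid the equations

$$y_{1b}=v_b,\qquad y_{ab}=y_{a-1,b}\quad(a>1),\qquad z_{ab}=z_{a,b-1}+A_{ab}y_{ab},$$

with $z_{a0}=0$. This system satisfies Assumptions 2.1 and 2.2 with $K=0$ and $\gamma=0$. Its inverse has polynomially bounded norm, and $z_{aJ}=(Av)_a$. Polylogarithmic updates and queries at tolerance $J^{-O(1)}$, after near-linear preprocessing, would compute $J$ online products with zero-one vectors in $J^{2+o(1)}$ time. The conjecture excludes time $J^{3-\eta}$ for every $\eta>0$.

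## 5. Examples

We now verify Assumption 2.3 for the main classes of integral equations. Assumption 2.1 remains in force. In this section, $O(\cdot)$ and $\asymp$ may depend on the fixed constants of each example. Note that $\operatorname{Re}G\succeq H$ implies condition (b), by (2.3).

### 5.1. Example 1: second-kind equations

Suppose Assumption 2.2 holds with $\gamma>0$, and $\|D^{-1}\|=O(1)$. Summing (2.2) over dyadic distances gives

$$\|D^{-1}G\|=O(1),\qquad\|(D^{-1}G)[t]-I\|=O(t^\gamma).$$

Thus $D^{-1}G$ satisfies Assumption 2.3 with $H=I/2$, $\sigma=0$, and $\kappa=O(1)$. We factor this matrix to tolerance $\epsilon/O(1)$ and multiply by $D$.

No sign condition or bound on $\|G^{-1}\|$ is involved. This covers the Laplace double-layer equation on uniformly $C^2$ curves and surfaces. It also covers the Lippmann–Schwinger equation with bounded wave number and bounded potential on a sufficiently fine mesh.

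For $\gamma=0$, Assumption 2.3 holds with $H$ a multiple of $I$ whenever $\|G\|=O(1)$ and $\operatorname{Re}G\succeq I/O(1)$.

### 5.2. Example 2: first-kind Laplace equations

Let $d\in\{2,3\}$, $n\in\{d-1,d\}$, $h_i=h$, and $s=n+2-d$. Take $g(x)=1/|x|$ for $d=3$, and $g(x)=\max(\log(4/|x|),0)$ for $d=2$. Then $\hat g\asymp|\xi|^{-2}$ in the first case. In the second, $\hat g$ is a positive multiple of $(1-J_0(4|\xi|))/|\xi|^2$, so $\hat g\asymp(1+|\xi|)^{-2}$.

Fix a smooth radial probability density supported in $|x|\le1/2$. For $a\le1$, let $g_a$ be $g$ convolved twice with this density rescaled by $a$. The mean value property gives $g_a=g$ for $a\le|x|\le\sqrt d$. For scalars $b_i=O(h^{n/2})$, define

$$P_a(i,i')=b_i\,g_a(x_i-x_{i'})\,\bar b_{i'}.$$

This matrix is positive semidefinite. Suppose the discretization is

- *consistent:* the entries of $G-P_h$ are $O(h^s)$ and vanish beyond distance $O(h)$;
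- *stable:* $\operatorname{Re}G\succeq h^sI/O(1)$.

Assumption 2.2 then holds with $\gamma=1/2$. We show that $G+\epsilon I$ satisfies Assumption 2.3 with $\sigma=0$.

Put $a=\max(h,\epsilon^{1/s})$. On the unit cube, $g_h-g_a$ is supported in $|x|\le a$. It is $O(1/\max(|x|,h))$ for $d=3$, and $O(\log(2a/\max(|x|,h)))$ for $d=2$. The Schur test therefore gives

$$\|G+\epsilon I-P_a\|=O(a^s).$$

Also $\operatorname{Re}(G+\epsilon I)\succeq a^sI/O(1)$. Together these give conditions (a) and (b), with $H$ a small constant multiple of $P_a+a^sI$.

For condition (c), put $\Gamma=1$ if $d=3$ and $\Gamma=\log(2/a)$ if $d=2$, so that $g_a(0)=O(\Gamma a^{2-d})$. We first show that

$$H[t]\preceq O(\Gamma)H\qquad\text{for all }t>0. \tag{5.1}$$

The matrix with entries $|b_i||b_{i'}|\,\omega((x_i-x_{i'})/a)$ has norm $O(a^n)$. For $t\le a$, this gives $\|P_a[t]\|=O(\Gamma a^s)$, and hence (5.1).

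For $t\ge a$, the kernel of $P_a[t]$ has transform $w_t*\hat g_a$. Splitting the convolution gives

$$(w_t*\hat g_a)(\xi)\le\sup_{|\eta|\ge|\xi|/2}\hat g_a(\eta)+w_t(\xi/2)\int_{|\eta|\le|\xi|/2}\hat g_a(\eta)\,d\eta.$$

If $|\xi|\le1/a$, use $w_t(\xi)=O(|\xi|^{-d})$, $\hat g_a\le\hat g$, and $\hat g_a(\xi)\asymp\hat g(\xi)$. The right side is then $O(\Gamma)\hat g_a(\xi)$. If $|\xi|>1/a$, use the rapid decay of $\hat g_a$, the bound $w_t(\xi/2)=O(w_a(\xi))$, and $\int\hat g_a=g_a(0)$. The right side is then $O(\Gamma a^{2-d})w_a(\xi)$. Consequently $P_a[t]\preceq O(\Gamma)(P_a+a^sI)$, which proves (5.1).

For $t'\le t$, we have $w_{t'}\le O(1)\,w_{t'}*w_t$, as is seen by restricting the convolution to shifts of length at most $1/t$. Therefore

$$H[t']\preceq O(1)\,(H[t'])[t]\preceq O(\Gamma)H[t].$$

Theorem 4.2 thus applies with $\kappa=O(1)$ in three dimensions and $\kappa=O(\log(1/\epsilon))$ in two. In both cases an update costs $O(m\,\mathrm{polylog}(1/\epsilon))$. A bounded nonnegative diagonal may be added to both $G$ and $H$, so the coefficient $a(x)$ may also be positive on part of the domain and zero elsewhere.

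### 5.3. Example 3: hypersingular equations

Let $h_i=h$ and $0<\sigma<2$. Suppose that every ball of radius $t\in[h,1]$ centered at a DOF contains $\asymp(t/h)^n$ DOFs. Put $\pi_{ii'}=(h/|x_i-x_{i'}|)^{n+\sigma}$ and

$$|u|_H^2=\sum_{i\ne i'}\pi_{ii'}|u_i-u_{i'}|^2+h^\sigma\|u\|^2.$$

This is the squared discrete $H^{\sigma/2}$ norm, multiplied by $h^\sigma$. With $\omega_{ii'}=\omega((x_i-x_{i'})/t)$,

$$|u|_t^2=\sum_{i\ne i'}\pi_{ii'}\omega_{ii'}|u_i-u_{i'}|^2+\sum_i\Big(h^\sigma+2\sum_{i'\ne i}\pi_{ii'}(1-\omega_{ii'})\Big)|u_i|^2.$$

The first sum increases with $t$. Since $1-\omega(x)\asymp\min(1,|x|^2)$, summation over dyadic annuli shows that the coefficient of $|u_i|^2$ is $\asymp\min(1,(h/t)^\sigma)$ for $t\le1$. This proves condition (c).

Hence the case $\gamma=0$ of Theorem 4.2 applies to every $G$ that satisfies Assumption 2.2 and is bounded and coercive in this norm. A discrete fractional Laplacian, $G=H$, is one example.

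### 5.4. Operators that are not strongly elliptic

At fixed tolerance, Assumption 2.3 can be dispensed with, at the price of constants polynomial in $1/\epsilon$.

If $\gamma>0$, raise the singular values of each diagonal block to at least $\epsilon$ and apply Example 1 with $\kappa=\epsilon^{-O(1)}$. Thus Assumptions 2.1 and 2.2 alone give $O(m)$ updates at fixed tolerance.

If $\gamma=0$ and $\|G\|=O(1)$, apply Theorem 4.2 to

$$\begin{bmatrix}\epsilon I&G\\-G^*&\epsilon I\end{bmatrix},$$

with $H=\epsilon I$ and $\kappa=O(1/\epsilon)$. This maintains a $2\epsilon$-accurate factorization of the skew-Hermitian dilation of $G$. Solving with that dilation is equivalent to solving with $G$ and $G^*$.

## 6. Conclusions

For strongly elliptic discretizations of order less than two with analytic kernels, a hierarchical factorization can be updated in polylogarithmic time without any assumption on the ranks of Schur complements. At fixed tolerance, the conditional bound $O(m\log^4N)$ of [15] becomes $O(m)$ for weakly singular operators. For strongly singular operators on meshes of width at least $N^{-O(1)}$, it becomes $m\log^{1+o(1)}N$. As in [15], updating is exact and errors do not accumulate over time.

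Our parameters were chosen for the proofs, and the constants are large. We have not implemented the method or analyzed rounding errors. It remains open whether the factor $\log N$ can be removed for strongly singular operators, and whether `hif` itself satisfies the conjectured rank bound.
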